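\documentclass{llncs}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\slope}{\operatorname{slope}}
\renewenvironment{proof}{\noindent{\bfseries Proof.}}{\hspace*{\fill}$\blacksquare$\par\vspace{5pt}}

\begin{document}

\title{On Circuit Augmentation for Preflow-Push and for All Polynomial-Time Pseudoflow Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Borgwardt and Morrison showed that three classical network flows algorithms are replicated by circuit augmentation over pseudoflow polyhedra. They asked whether some pivot rule also replicates the Preflow-Push Algorithm. We answer this question and extend their results.

Over the pseudoflow polyhedron of an $n$-node network, steepest descent replicates highest-label Preflow-Push if a penalty is tripled whenever the descent becomes too shallow. The objective function changes fewer than $4n^2$ times. This is optimal up to a constant factor for every pivot rule and every run, even with gap or global relabeling.

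A fixed objective function suffices over an extension of polynomial size. In fact, on integer data, every deterministic polynomial-time algorithm with integer pseudoflows as iterates is the projection of a steepest-descent walk. The constraint matrix and objective of the extension depend only on the algorithm, the graph and the bit length of the data. For Preflow-Push, we prove that the dependence on the bit length cannot be removed. We also replace the run-dependent objective function known for the Hungarian Method by one that is read off the input.
\end{abstract}

\section{Introduction}
Many combinatorial algorithms for network flows can be read as linear programming methods. Such a reading consists of a polyhedron that contains the iterates, an objective function, and a pivot rule that selects the steps. We are interested in which algorithms have such a reading, and at what cost.

Let $G=(N,A)$ be a network with $n$ nodes, $m$ arcs, node-arc incidence matrix $A_G$, supplies $b$ and capacities $u$. Borgwardt and Morrison \cite{bm} introduced the \emph{pseudoflow polyhedron}
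\begin{equation}\tag{pseudo}\label{pseudo}
A_Gx-\sigma^++\sigma^-=b,\qquad 0\le x\le u,\qquad \sigma^+,\sigma^-\ge 0,
\end{equation}
where the slack variables $\sigma^\pm\in\R^N$ measure the violation of flow balance. Their main result is that circuit augmentation over (\ref{pseudo}) replicates three algorithms. Dantzig's rule gives the Successive Shortest Path Algorithm and the Hungarian Method, and the steepest-ascent rule gives the Shortest Augmenting Path Algorithm. They proved that the Preflow-Push Algorithm (PFP) of Goldberg and Tarjan \cite{gt} also traces a circuit walk, and left open whether a pivot rule replicates it. We know of no later work that settles this.

In this work, we replicate the PFP by the steepest-descent rule of \cite{dhl,bv}. We do so over (\ref{pseudo}) itself, where the objective function has to change during the run, and with a fixed objective function over an extension of (\ref{pseudo}). The second construction covers all polynomial-time algorithms with integer iterates.

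Two lines of earlier work supply ideas. It is classical to view the labels of the PFP as prices in an approximate dual coordinate ascent \cite{be}, and to increase the penalties of violated constraints in an exact penalty method \cite{nw}. Our first scheme combines these ideas. The point to be proved is that steepest descent, which may choose among \emph{all} circuits, selects exactly the pushes. Our extension uses the encoding of Boolean gates by linear inequalities that underlies the P-completeness of linear programming \cite{dlr,val} and the weak extended formulations of Avis, Bremner, Tiwary and Watanabe \cite{abtw}. Those constructions recover the output of an algorithm from an optimal solution, whereas we prescribe the projection of the whole walk. Computations have also been embedded in pivot paths to prove hardness results \cite{ds,fs}. Recent bounds on circuit diameters \cite{nat} concern the existence of short walks, and not the replication of a given algorithm.

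\subsection{Preliminaries}\label{sec:prelim}
We follow \cite{bm,bv,dhl}. Let $Q=\{z: Ez=b,\ Bz\le h\}$ be a rational polyhedron with a vertex.

\begin{definition}[Circuits]
A circuit of $Q$ is a vector $g\in\ker E\setminus\{0\}$ with coprime integer entries such that the support of $Bg$ is inclusion-minimal among the supports of all $Bz$, $z\in\ker E\setminus\{0\}$.
\end{definition}

Every edge of $Q$ is parallel to a circuit. A circuit $g$ is \emph{feasible} at $z\in Q$ if $z+\alpha g\in Q$ for some $\alpha>0$. A \emph{step} along $g$ uses the largest such $\alpha$, and a \emph{circuit walk} is a sequence of steps. We always minimize, so $g$ is \emph{improving} for an objective $c$ if $c^Tg<0$.

\begin{definition}[Pivot Rules]
Among the feasible improving circuits, Dantzig's rule selects one that maximizes $-c^Tg$. Steepest descent selects one that maximizes $\slope(g)=-c^Tg/\|Bg\|_1$.
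\end{definition}

A scheme \emph{replicates} a run of an algorithm if it produces the same walk. An \emph{extension} of a polyhedron $P$ is a polyhedron $Q$ with an affine map $\pi$ such that $\pi(Q)=P$. A walk in $Q$ \emph{projects to} a walk in $P$ if its image under $\pi$ agrees with that walk up to consecutive repetitions of points.

By \cite[Theorem 1 and Corollary 1]{bm}, the circuits of (\ref{pseudo}) have entries $0,\pm1$ and are of three kinds. A \emph{cycle circuit} sends a unit of flow around an undirected cycle of $G$ and has no slack entries. A \emph{path circuit} sends a unit along an undirected path and changes one slack variable at each end. A \emph{trivial circuit} increases or decreases both slack variables of one node. Each arc has two bounds in (\ref{pseudo}), so a path circuit with $k$ arcs has $\|Bg\|_1=2k+2$.

\subsection{Contributions and Outline}
In Section \ref{sec:preflows}, we recall the PFP and determine the improving circuits at a preflow (Lemma \ref{lem:circuits}).

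In Section \ref{sec:pseudo}, we work over (\ref{pseudo}). We give a steepest-descent scheme that replicates the highest-label PFP with fewer than $4n^2$ objective functions (Theorem \ref{thm:penalty}). Its pivots and updates refer only to slopes and violated constraints, although the penalties turn out to encode the labels. Some memory is unavoidable: there are networks on which every run returns to the same point $\Omega(n^2)$ times. A quadratic number of changes to a linear objective remains necessary under arbitrary relabeling heuristics (Theorem \ref{thm:lower}, Corollary \ref{cor:lower}). We then turn to the Hungarian Method. The objective function of \cite[Theorem 5]{bm} is constructed after observing a run. We give a single objective function, computed from the input, that serves all runs (Theorem \ref{thm:hm}).

In Section \ref{sec:ext}, we work over extensions and keep the objective function fixed. We prove that steepest descent replicates every polynomial-time algorithm with integer iterates, by an edge walk without ties (Theorem \ref{thm:universal}, Corollary \ref{cor:universal}). Once a bit length is fixed, the data enter the constraints only through the right-hand side. Finally, we show that no single extension replicates the PFP for all bit lengths, even on a graph with eight nodes (Theorem \ref{thm:uniform}). We conclude in Section \ref{sec:conclusion}.

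\section{Preflows in the Pseudoflow Polyhedron}\label{sec:preflows}
We begin with the PFP and the face of (\ref{pseudo}) that contains its iterates.

\subsection{Formal Definition}
Consider a max flow problem with source $s$, sink $t$, positive capacities and $b=0$. We assume that every node has a directed path to $t$, so that the initial labels below are finite. To simplify notation, we exclude loops and parallel or antiparallel arcs.

The \emph{excess} $e(i)$ is the inflow minus the outflow of node $i$. A \emph{preflow} satisfies $0\le x\le u$ and $e(i)\ge0$ for all $i\ne s$. Preflows correspond to the points of the face
\[
F=\{(x,\sigma^+,\sigma^-)\text{ in (\ref{pseudo})}:\ \sigma^-_s=0,\ \sigma^+_i=0\text{ for all }i\neq s\},
\]
on which $\sigma_i^-=e(i)$ for $i\ne s$ and $\sigma_s^+=-e(s)=\sum_{i\ne s}e(i)$. A node $i\neq s,t$ is \emph{active} if $e(i)>0$, that is, if its flow balance is violated.

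We write $r_{ij}$ for residual capacities and call $(i,j)$ \emph{residual} if $r_{ij}>0$. Integer labels $d$ are \emph{valid} if $d(s)=n$, $d(t)=0$ and $d(i)\le d(j)+1$ on all residual arcs. A residual arc with $d(i)=d(j)+1$ is \emph{admissible}.

The PFP starts at $x=0$. For $i\ne s$, it sets $d(i)=\operatorname{dist}(i,t)$, the least number of arcs on a directed path from $i$ to $t$. Its \emph{pre-processing} saturates the arcs leaving $s$, one at a time. It then repeatedly selects an active node $i$. If there is an admissible arc $(i,j)$, it \emph{pushes} $\min\{e(i),r_{ij}\}$ units along one such arc. Otherwise it \emph{relabels} $i$, setting $d(i)=1+\min\{d(j):r_{ij}>0\}$.

We call a run a \emph{highest-label run} if it always selects an active node of largest label, and relabels only when none of these nodes can push. In an \emph{accelerated run}, labels may additionally be increased at any time and in any way that keeps them valid. This includes gap and global relabeling.

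We use the following facts from \cite{gt}, which also hold for accelerated runs. The labels are valid from the end of pre-processing on. An active node has a residual path to $s$, so a valid label of an active node is at most $2n-1$. There are $O(nm)$ saturating pushes, and every run ends with a maximum flow.

\subsection{Improving Circuits}
Let $\Lambda=3^{2n}$. For penalties $\mu\in\R^N$ with $0<\mu_i\le\Lambda$, define an objective $c_\mu$ on (\ref{pseudo}) as follows. The arcs have cost $0$. The variables $\sigma_i^-$, $i\ne s$, have cost $\mu_i$, and $\sigma_s^+$ has cost $-\mu_s$. All other slack variables have cost $\Lambda$. On $F$, the objective equals $\sum_{i\in N}\mu_ie(i)$.

\begin{lemma}\label{lem:circuits}
At a point of $F$, the feasible improving circuits for $c_\mu$ are precisely the path circuits parallel to $F$ that follow a residual path from a node $i$ to a node $j$, where $\mu_i>\mu_j$, and $i=s$ or $e(i)>0$. If the path has $k$ arcs, the slope is
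\[
\frac{\mu_i-\mu_j}{2k+2}.
\]
For $k=1$, the step length is $\min\{e(i),r_{ij}\}$ if $i\ne s$, and $r_{sj}$ if $i=s$.
\end{lemma}

\begin{proof}
A feasible circuit that leaves $F$ has an entry $+1$ at a slack variable of cost $\Lambda$. Its only other slack entry contributes at least $-\Lambda$, so it is not improving. Cycle circuits have cost $0$. Every remaining circuit is the unique path circuit parallel to $F$ for some path from $i$ to $j$. It lowers $e(i)$ and raises $e(j)$ by one, so its cost is $\mu_j-\mu_i$. On $F$, the constraint $\sigma_s^+\ge0$ follows from the others. Hence the step is limited exactly by the residual capacities and, if $i\ne s$, by $e(i)\ge 0$.
\end{proof}

\section{Circuit Augmentation over the Pseudoflow Polyhedron}\label{sec:pseudo}
We first replicate the PFP and show that our number of objective functions has optimal order. Then we discuss the Hungarian Method.

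\subsection{Preflow-Push}
Algorithm \ref{alg:penalty} is a penalty method. In each \emph{round} of its main loop, it runs steepest descent for one linear objective until the slope falls below a tolerance. Then it updates the penalties.

\begin{algorithm}
\caption{Steepest Descent with Penalty Updates}\label{alg:penalty}
\begin{algorithmic}[1]
\STATE Start at the vertex $0$ of (\ref{pseudo}). Set $\lambda=3^n$ and $\mu_i=3^{\operatorname{dist}(i,t)}$ for $i\ne s$
\LOOP
\STATE Set $\mu_s=\min\{3^n,\lambda\}$
\STATE Take steepest-descent steps for $c_\mu$ as long as their slope is at least $\lambda/6$
\STATE If there is no active node, stop
\STATE If there is an active node $i$ with $\mu_i=\lambda$, choose one and triple $\mu_i$
\STATE Set $\lambda=\max\{\mu_i: i\text{ active}\}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:penalty}
However ties are broken, Algorithm \ref{alg:penalty} replicates a highest-label run of the Preflow-Push Algorithm. Up to the order of pre-processing, every highest-label run arises in this way. The scheme performs fewer than $4n^2$ rounds and $O(n^3)$ steps.
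\end{theorem}

\begin{proof}
Put $d(i)=\log_3\mu_i$ for $i\ne s$, $d(s)=n$ and $\ell=\log_3\lambda$.

In the first round, $\mu_s=\lambda$ and all other penalties lie in $[1,\lambda/3]$. By Lemma \ref{lem:circuits}, a single residual arc leaving $s$ has slope at least $(\lambda-\lambda/3)/4=\lambda/6$. A path with two or more arcs has slope less than $\lambda/6$, and a path that does not start at $s$ has slope less than $\lambda/12$. So the first round is the pre-processing.

We show by induction that the following properties hold in Line 4 of all later rounds:
\begin{enumerate}
\item[(i)] the labels $d$ are valid;
\item[(ii)] every active node has label at most $\ell$;
\item[(iii)] every residual arc $(s,j)$ has $d(j)\ge n+1$.
\end{enumerate}
They hold at the start of the second round. Only labels of active nodes are raised, so (i) keeps all labels below $2n$, and Lemma \ref{lem:circuits} applies.

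Consider a feasible improving circuit along a path from $i$ to $j$. We have $i\ne t$, since $\mu_t=1$ is a smallest penalty. Thus $i$ is active or equal to $s$, and $\mu_i\le\lambda$. If the path has at least two arcs, its slope is less than $\lambda/6$.

Suppose that the path is a single arc. Then $i\ne s$ by (iii). If $d(i)<\ell$, the slope is less than $\lambda/12$. It remains to examine the residual arcs $(i,j)$ with $i$ active and $d(i)=\ell$.
\begin{itemize}
\item If $(i,j)$ is not admissible, then $d(j)\ge\ell$ and $\mu_j\ge\lambda$. This includes $j=s$, where $\ell\le n$ and $\mu_s=\lambda$. The circuit is not improving.
\item If $(i,j)$ is admissible, then $\mu_j=\lambda/3$. This includes $j=s$, where $\ell=n+1$ and $\mu_s=3^n$. The slope is exactly $\lambda/6$.
\end{itemize}
Hence the steps available in Line 4 are precisely the pushes from active nodes of label $\ell$, and their lengths are those of the PFP. Such pushes preserve (i) and (ii). They preserve (iii) because an arc $(s,j)$ becomes residual only through a push from $j$ to $s$, which requires $d(j)=n+1$.

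When Line 4 ends, no active node of label $\ell$ has an admissible arc. If there is no active node of label $\ell$, Line 7 lowers $\ell$ to the largest active label. Otherwise, Line 6 raises the label of one such node $i$ by one, which preserves validity. Then $\ell$ increases by one, and $i$ is the only active node of largest label. The following rounds take no steps and keep raising $d(i)$ until $i$ has an admissible arc. Together, these increases are one relabel operation at $i$. This completes the induction. The choices open to the scheme are exactly those open to a highest-label run, which proves the first two claims.

There are at most $(n-2)(2n-2)$ triplings. Every round but the last either triples a penalty and raises $\ell$ by one, or lowers $\ell$. As $\ell$ starts at $n$ and stays positive, there are at most $2(n-2)(2n-2)+n<4n^2$ rounds. Within a round after the first, all pushes go from label $\ell$ to label $\ell-1$, so each node makes at most one nonsaturating push. Together with the $O(nm)$ saturating pushes, this gives $O(n^3)$ steps.
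\end{proof}

\subsection{A Matching Lower Bound}
The next theorem applies to all runs, so it covers every selection rule for the active node and the admissible arc.

\begin{theorem}\label{thm:lower}
Let $n\ge6$.
\begin{enumerate}
\item[(a)] There is an acyclic network with $n$ nodes on which the walk of every run of the PFP visits some point at least $(n-3)(\lfloor n/2\rfloor-1)+1$ times.
\item[(b)] There is an acyclic network with $n$ nodes on which the walk of every accelerated run has at least $\lfloor n/6\rfloor(n/2-2)$ disjoint intervals of steps, each of which uses a circuit and its negative.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k\ge3$ and $L\ge1$, let $G_{k,L}$ have the $k+3L$ nodes $s$, $v$, $v_1,\dots,v_k$ and $t=w_0,w_1,\dots,w_{3L-3}$. Its arcs are
\[
\begin{array}{ll}
(s,v)&\quad\text{of capacity }kL+1,\\
(v,v_i)\text{ and }(w_j,w_{j-1})&\quad\text{of capacity }kL+2,\\
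(v_i,w_{3r})\text{ for }0\le r<L&\quad\text{of capacity }1.
\end{array}
\]
The arcs of capacity $kL+2$ are never saturated. By validity, $d(w_j)=j$ throughout every accelerated run. After a push along $(v_i,w_{3r})$ we have $d(v_i)\ge3r+1$, so this flow is never pushed back. A push from $v$ moves all of its excess, and so does a push from $v_i$ to $v$. Hence at most one of $v,v_1,\dots,v_k$ is active at any time. All flows are integral.

(a) Take $L=1$ and $k=n-3$. For $1\le r\le\lfloor n/2\rfloor$, we claim that the run reaches a state in which $v$ is active, $d(v)\le2r$, and every $v_i$ has label $2r-1$. For $r=1$, this is the state after pre-processing.

Start from such a state. Since $2r-1<d(s)$, node $v$ has label $2r$ after at most one relabel. Its admissible arcs lead exactly to those $v_i$ that have label $2r-1$, and it pushes all of its excess to one of them. If $r=1$, this $v_i$ passes one unit to $t$. In any case it still has excess, because $k+1$ units left $s$. Its only residual arc now leads to $v$. So it is relabeled to $2r+1$ and returns its excess. After $k$ such excursions, we reach the state claimed for $r+1$.

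For $r\ge2$, every excursion begins and ends at the preflow with $k+1$ units on $(s,v)$ and one unit on every other arc. There are $k(\lfloor n/2\rfloor-1)$ of these excursions.

(b) Take $L=\lfloor n/6\rfloor$ and $k=n-3L\ge n/2$. A maximum flow saturates all $kL$ unit arcs, so each of them receives exactly one push. Suppose that $v_i$ pushes to $w_{3r}$, $r\ge1$, while some arc $(v_j,w_{3r-3})$ is unsaturated. As $v_i$ is active, $(v_i,v)$ is residual. Validity along $v_i,v,v_j,w_{3r-3}$ gives $d(v_i)\le3r$, but the push requires $d(v_i)=3r+1$. Thus the pushes on unit arcs occur in $L$ consecutive groups, one for each $r$.

The $k$ pushes of a group start at distinct nodes. Consider one, at $v_i$, that is neither first nor last in its group. After the preceding push of the group, the excess moves from $v$ to $v_i$. Before the next push of the group, it returns to $v$. The two steps that begin and end this stay at $v_i$ use opposite circuits. This gives $L(k-2)$ disjoint intervals.
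\end{proof}

No function decreases strictly along a closed walk, and no linear function decreases along both $g$ and $-g$. Further, a deterministic rule that meets the same point twice in the same memory state does not terminate. We obtain the following.

\begin{corollary}\label{cor:lower}
Consider schemes over (\ref{pseudo}) in which every step strictly decreases the current linear objective function. The number of objective functions needed to replicate some run of the PFP is $\Theta(n^2)$ in the worst case, and the same holds for accelerated runs. Without acceleration, the lower bound also holds for nonlinear objectives, and every deterministic replicating pivot rule needs $\Omega(n^2)$ memory states.
\end{corollary}

In particular, a statement for the PFP of exactly the form proved in \cite{bm}, with one objective function over (\ref{pseudo}), is false. This remains so if the objective is chosen after observing the run.

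\subsection{Hungarian Method}
Consider an assignment problem with costs $c_{ij}\ge0$ on unit-capacity arcs from rows $i$ with $b_i=1$ to columns $j$ with $b_j=-1$. A matching is a point of (\ref{pseudo}) with $\sigma_i^-=1$ for unmatched rows, $\sigma_j^+=1$ for unmatched columns, and all other slack variables zero. Let
\[
\alpha_i=\min_jc_{ij},\qquad \alpha_j=\min_i(c_{ij}-\alpha_i),\qquad \Delta=1+\sum_{i,j}c_{ij}.
\]
The Hungarian Method \cite{kuhn,mun} maintains a nonnegative working matrix, initially $(c_{ij}-\alpha_i-\alpha_j)$, that vanishes on the current matching. All of its augmenting paths, including the initial greedy assignments, consist of zeros. An adjustment adds some $\delta>0$ to the covered rows and subtracts $\delta$ from the uncovered columns. Unmatched rows and columns are never covered, and matched ones stay matched. The next proof rests on the familiar view of the method as a shortest path computation \cite{amo}.

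\begin{theorem}\label{thm:hm}
Give the arcs their costs $c_{ij}$, and give both slack variables of each node $k$ the cost $2\Delta+\alpha_k$. Then every step of every run of the Hungarian Method follows a Dantzig circuit, and there is no feasible improving circuit at termination. Thus this one objective replicates every run, under a suitable choice among ties.
\end{theorem}

\begin{proof}
At a matching, the feasible circuits that decrease two slack variables are precisely the augmenting paths. Let $H$ be such a path from row $i$ to column $j$, and let $c(H)$ be its signed arc cost. Its circuit has cost $c(H)-\alpha_i-\alpha_j-4\Delta<-3\Delta$. Every other feasible circuit has cost greater than $-2\Delta$, since $0\le\alpha_k<\Delta$. So Dantzig's rule minimizes $c(H)-\alpha_i-\alpha_j$ over the augmenting paths.

Let $\bar\delta$ be the sum of all adjustments so far. Nothing has been added to the unmatched row $i$, and $\bar\delta$ has been subtracted from the unmatched column $j$. The row and column terms at the inner nodes of $H$ cancel. Hence the signed sum of the working matrix along $H$ is $c(H)-\alpha_i-\alpha_j-\bar\delta$. This sum is nonnegative for every $H$ and zero for the path used by the method. That path is therefore a minimizer.

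The final perfect matching is optimal, so no feasible cycle circuit improves it. Every other feasible circuit increases two slack variables and has positive cost.
\end{proof}

\section{Circuit Augmentation over Extensions}\label{sec:ext}
The projection of a monotone walk may revisit a point, so Theorem \ref{thm:lower} does not exclude a fixed objective function over an extension. We construct such an extension, and then show that it must depend on the size of the capacities.

\subsection{Polynomial-Time Algorithms}
Let $\Theta\subseteq\{0,\dots,2^\beta-1\}^p$ be a set of inputs. Let $P(\theta)=\{y\in\R^q:Dy\le f(\theta)\}$, where $D$ is an integer matrix and $f$ is a rational affine map. Suppose that an algorithm produces, for each $\theta\in\Theta$, integer points $0=y_0,y_1,\dots,y_T\in P(\theta)$. Shorter runs are padded by repeating the last point.

A \emph{Boolean program} for the algorithm is a straight-line program of AND and NOT gates. From the binary digits of $\theta$, it computes the binary digits of the positive and negative parts of all differences $y_\tau-y_{\tau-1}$. If $a_1,\dots,a_R$ lists the corresponding multiples $\pm2^j$ of the unit vectors, its outputs $\chi_{\tau r}\in\{0,1\}$ satisfy
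\[
y_\tau-y_{\tau-1}=\sum_{r=1}^R\chi_{\tau r}a_r .
\]

\begin{theorem}\label{thm:universal}
From $D$, $f$ and a Boolean program, one can construct in polynomial time a matrix $B$, an objective $c$, an affine map $h$ and a linear map $\pi$ such that the following holds for every $\theta\in\Theta$. The polyhedron $Q(\theta)=\{z:Bz\le h(\theta)\}$ has $0$ as a vertex and satisfies $\pi(Q(\theta))=P(\theta)$. Steepest descent from $0$ has a unique choice in every step, follows edges of $Q(\theta)$, and its walk projects to $y_0,\dots,y_T$.
\end{theorem}

\begin{proof}
\emph{The polyhedron.} All variables are nonnegative. Most of them are arranged in an ordered list of blocks, and the constraints of a block involve only $\theta$, that block, and earlier blocks. Block $j$ has a linear function $\varphi_j$ of its variables. When all earlier blocks are at their targets, $\varphi_j$ has a unique maximizer subject to the constraints of block $j$. We call it the \emph{target} of block $j$.

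The first blocks each consist of one variable, and $\varphi_j$ is that variable. For each coordinate $\theta_i$ and for $k=\beta-1,\dots,0$, we introduce $\eta_{ik}$ and then $\gamma_{ik}$. With $\rho_{ik}=\theta_i-\sum_{k'>k}2^{k'}\gamma_{ik'}$, their constraints are
\[
\eta_{ik}\le\rho_{ik},\quad \eta_{ik}\le2^k-1,\qquad\quad \gamma_{ik}\le\rho_{ik}-\eta_{ik},\quad\gamma_{ik}\le1 .
\]
By induction, at the targets we have $\rho_{ik}=\theta_i\bmod2^{k+1}$, and $\gamma_{ik}$ is $1$ if $\rho_{ik}\ge2^k$ and $0$ otherwise. So the targets of the $\gamma_{ik}$ are the digits of $\theta$. Next, each gate receives a variable $\gamma$. An AND gate with inputs $\gamma',\gamma''$ has constraints $\gamma\le\gamma'$ and $\gamma\le\gamma''$. A NOT gate with input $\gamma'$ has the constraint $\gamma\le1-\gamma'$. The target is the value of the gate. We now let $\chi_{\tau r}$ denote the variable of the corresponding output.

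Then come \emph{step blocks} for $\tau=1,\dots,T$. Step block $\tau$ has variables $\omega_\tau,v_{\tau0},\dots,v_{\tau R}$, the function $\sum_{r=0}^Rv_{\tau r}$, and constraints
\[
\omega_\tau\le1,\qquad v_{\tau r}\le\omega_\tau\quad(0\le r\le R),\qquad v_{\tau r}\le\chi_{\tau r}\quad(1\le r\le R).
\]
Its target is $\omega_\tau=v_{\tau0}=1$ and $v_{\tau r}=\chi_{\tau r}$ for $r\ge1$.

Finally, we add variables $w^+,w^-\in\R^q_{\ge0}$ that belong to no block. We define
\[
\pi(z)=\sum_{\tau=1}^T\sum_{r=1}^Rv_{\tau r}a_r+w^+-w^-
\]
and require $D\pi(z)\le f(\theta)$.

Let $z^j$ be the point with the first $j$ blocks at their targets and all other variables zero. We check that $z^j$ is feasible. The constraints of the first $j$ blocks hold by definition. The variables of later blocks are zero, so we need their upper bounds to be nonnegative. Each digit variable is zero or at its target, so $\rho_{ik}\ge0$. If $\eta_{ik}\ne0$, then it is among the first $j$ blocks, so $\rho_{ik}-\eta_{ik}\ge0$. The other bounds are clearly nonnegative. Also, $\pi(z^j)=y_\tau$, where $\tau$ is the number of step blocks among the first $j$ blocks.

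In particular, $z^0=0$ is feasible, and it is a vertex. Setting all blocks to zero and varying $w^\pm$ shows that $\pi(Q(\theta))=P(\theta)$.

\emph{The scaling and the objective.} Let $\nu$ be the number of variables. Let $C$ be the integer matrix of all constraints other than nonnegativity, and let $\kappa$ be one plus the largest $1$-norm of a column of $C$. Set
\[
\Gamma=\nu\kappa^\nu,\qquad W=3\Gamma^2,\qquad B=\begin{pmatrix}-I\\ \frac1{\kappa W}\,C\end{pmatrix},\qquad c^Tz=-\sum_jW^{-j}\varphi_j(z),
\]
and scale the right-hand side accordingly. These data have polynomial encoding length and do not depend on $\theta$. Scaling rows does not change the circuits. Every minor of $\binom{-I}{C}$ has absolute value at most $\kappa^\nu$. By Cramer's rule and the choice of $B$, every circuit $g$ satisfies
\begin{equation}\label{eq:norm}
\|g\|_1\le\Gamma,\qquad \|g\|_1\le\|Bg\|_1\le(1+1/W)\|g\|_1 .
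\end{equation}
Note also that $\sum_j|\varphi_j(g)|\le\|g\|_1$.

\emph{The walk.} Suppose that $z^j\ne z^{j-1}$. We show that steepest descent moves from $z^{j-1}$ to $z^j$.

Consider the constraints that are tight on the whole segment $[z^{j-1},z^j]$. As equations, they fix the earlier blocks one after another, fix the later blocks and $w^\pm$ at zero, and restrict block $j$ to a line. So the segment lies in an edge, and its direction is a circuit $g^*$. For a block with one variable, $g^*$ is a unit vector. For a step block, it is the $0/1$ target vector. The step along $g^*$ ends at $z^j$, where an upper bound of block $j$ becomes tight.

Let $g$ be any feasible circuit at $z^{j-1}$. Suppose first that $g$ is nonzero on a block before $j$, and let $i$ be the first such block. A short move along $g$ keeps the blocks before $i$ at their targets and moves block $i$ away from the unique maximizer of $\varphi_i$. Hence $\varphi_i(g)<0$, and $\varphi_i(g)\le-1$ by integrality. It follows that
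\begin{equation}\label{eq:early}
-c^Tg\le W^{-i}(-1+\Gamma/W)<0 ,
\end{equation}
so $g$ is not improving.

Otherwise, $g$ vanishes on all blocks before $j$. The remaining variables are zero at $z^{j-1}$, so $g\ge0$. Put $\psi(g)=\varphi_j(g)/\|g\|_1\in[0,1]$. We have $\varphi_j(g)\le-W^jc^Tg\le\varphi_j(g)+\|g\|_1/W$. With (\ref{eq:norm}), this gives
\begin{equation}\label{eq:approx}
|W^j\slope(g)-\psi(g)|\le1/W .
\end{equation}
We claim that $g^*$ is the unique maximizer of $\psi$ among these circuits. For a block with one variable, this is clear. For a step block, let $k\ge1$ be the number of variables $v_{\tau r}$ with target $1$. Feasibility forces $g$ to vanish on the other $v_{\tau r}$, and it forces the entry of $g$ at $\omega_\tau$ to be at least $\varphi_j(g)/k$. Thus $\psi(g)\le k/(k+1)$. Equality requires these $k+1$ entries to agree and all others to vanish, that is, $g=g^*$.

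The values of $\psi$ are fractions with denominators at most $\Gamma$. So $\psi(g^*)-\psi(g)\ge1/\Gamma^2>2/W$ for $g\ne g^*$. By (\ref{eq:approx}), the improving circuit $g^*$ is the unique steepest-descent circuit.

When all blocks are at their targets, (\ref{eq:early}) applies to every feasible circuit that is nonzero on some block. The other circuits have cost zero, so the scheme stops. Its walk consists of the distinct points $z^j$, and it projects to $y_0,\dots,y_T$.
\end{proof}

We apply this to min-cost flow problems on a fixed graph. Let $\theta$ consist of the capacities and the positive and negative parts of the supplies and costs. The vertex of (\ref{pseudo}) for the zero pseudoflow is linear in $\theta$ \cite[Lemma 1]{bm}, so we may translate it to the origin. We write each equation as two inequalities. By the standard simulation of Turing machines by gates \cite{pf}, a polynomial-time algorithm has a Boolean program that can be constructed in polynomial time from the length of its input. This gives the following.

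\begin{corollary}\label{cor:universal}
Consider a deterministic polynomial-time algorithm that, on integer data, moves from the zero pseudoflow through integer points of (\ref{pseudo}). For each graph and bit length $\beta$, there are one constraint matrix and one objective function, computable in time polynomial in $n$, $m$ and $\beta$, with the following property. For all $\beta$-bit data, steepest descent over the resulting extension of (\ref{pseudo}) projects to the run of the algorithm.
\end{corollary}

This covers the PFP with any deterministic polynomial-time selection rule and relabeling heuristic. It also covers capacity scaling and cost scaling for min-cost flows \cite{amo}. Theorem \ref{thm:universal} is not restricted to networks. For example, it applies to the sequence of matchings in Edmonds' blossom algorithm \cite{edm}, with $P$ given by the degree and nonnegativity constraints.

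\subsection{Dependence on the Capacities}
For the Successive Shortest Path and Shortest Augmenting Path Algorithms, the matrix and objective function in \cite{bm} do not depend on the capacities at all. We show that this cannot be achieved for the PFP, whatever the size of the extension.

\begin{definition}[Uniform Scheme]
A uniform scheme for a graph consists of matrices $E,B$, an ordered list of their circuits, a linear map $\pi$, and affine maps $b(u),h(u),z_0(u)$. For capacities $u$, it starts at the vertex $z_0(u)$ of $\{z:Ez=b(u),\ Bz\le h(u)\}$. It repeatedly steps along the first feasible circuit of the list, and stops when there is none. It is bounded if its number of steps has a bound independent of $u$.
\end{definition}

Dantzig's rule and steepest descent are of this form when the objective and an order for breaking ties are fixed: list the improving circuits by decreasing $-c^Tg$ or decreasing slope. Steepest descent never uses a circuit twice \cite{dhl,bv}, so it is always bounded. So is any scheme that spends a bounded number of steps on each operation of the PFP.

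The key observation is that bounded schemes depend continuously on their data. In the lemma, the walk may start at any feasible point.

\begin{lemma}\label{lem:continuity}
Fix $E,B$ and an ordered list of circuits. Let $(b^k,h^k,z_0^k)\to(b,h,z_0)$, and suppose that the walks for the data $(b^k,h^k,z_0^k)$ all stop after at most $T$ steps. Along a subsequence, their sets of points converge in Hausdorff distance to the set of points of the walk for $(b,h,z_0)$.
\end{lemma}

\begin{proof}
Pass to a subsequence on which all walks use the same circuits $g_1,\dots,g_J$. The step lengths are
\[
\alpha_j^k=\min_{r:\,(Bg_j)_r>0}\frac{(h^k-Bz_{j-1}^k)_r}{(Bg_j)_r}.
\]
By induction, $\alpha_j^k\to\alpha_j\ge0$ and $z_j^k\to z_j$, where $z_j$ is feasible for the limit data and $\alpha_j$ is the largest feasible length along $g_j$ at $z_{j-1}$.

A circuit $g$ is feasible exactly when no row with $(Bg)_r>0$ is tight. So a circuit that is feasible at $z_j$ is feasible at $z_j^k$ for all large $k$. If $\alpha_j>0$, it follows that $g_j$ is the first feasible circuit of the list at $z_{j-1}$. Likewise, no circuit of the list is feasible at $z_J$. After deleting repetitions, $z_0,\dots,z_J$ is the walk for the limit data.
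\end{proof}

In the PFP, an arbitrarily small excess can change a label and so redirect a large amount of flow. A run may postpone a small excess, so we use a symmetric network in which no choice of runs avoids the discontinuity.

\begin{theorem}\label{thm:uniform}
There is a graph with eight nodes for which no bounded uniform scheme projects to a run of the PFP for all positive integer capacities. In particular, no uniform steepest-descent scheme does so.
\end{theorem}

\begin{proof}
The nodes are $s,t,a_1,a_2,a_1',a_2',w_1,w_2$. Throughout, $\{i,j\}=\{1,2\}$. For $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2=1$, the arcs and their capacities $u(\theta)$ are
\[
\begin{array}{ll}
(s,a_i)&\quad\text{of capacity }1+\theta_i,\\
(a_i,t)&\quad\text{of capacity }1,\\
(a_i,a_i'),\ (a_j',a_i),\ (a_i',w_2),\ (w_2,w_1),\ (w_1,t)&\quad\text{of capacity }4.
\end{array}
\]
Write $\xi_i$ for the flow on $(a_i,a_i')$ and $\zeta_i$ for the flow on $(a_j',a_i)$.

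Initially, $d(a_i)=d(w_1)=1$ and $d(a_i')=d(w_2)=2$. Only three units leave $s$, so the arcs $(a_i',w_2)$, $(w_2,w_1)$ and $(w_1,t)$ are never saturated. Hence $d(w_2)=2$ and $d(a_i')\le3$ throughout any run.

As long as $\xi_1=\xi_2=0$, the nodes $a_1,a_2$ have labels at most $3$ and cannot push to $s$. They cannot send all their excess directly to $t$, so one of the arcs $(a_i,a_i')$ eventually receives a push. We say that the run has \emph{type $i$} if $(a_i,a_i')$ is the first. This push requires $d(a_i)=3$. So $(a_i,t)$ is already saturated, and the push has size $\theta_i>0$. From then on, neither $a_1'$ nor $a_2'$ can push to $a_i$. Thus a run of type $i$ has the following properties.
\begin{enumerate}
\item[(A)] Some iterate has $(\xi_i,\xi_j)=(\theta_i,0)$. Every iterate has $\xi_j=0$ or $\xi_i\ge\theta_i$.
\item[(B)] Every iterate has $\zeta_i=0$.
\end{enumerate}
If $\theta_i=0$, the run has type $j$, and $a_j'$ receives one unit. Until $a_j'$ acts, node $a_i$ can only push its own unit to $t$, and it keeps label $1$. So $(a_j',a_i)$ is the only admissible arc at $a_j'$. This shows:
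\begin{enumerate}
\item[(C)] If $\theta_i=0$, then every run has type $j$, and some iterate has $\zeta_i=1$.
\end{enumerate}

Suppose that a scheme as in the statement exists. For a positive integer $K$ and $\theta_1\in\{0,1/K,\dots,1\}$, apply it to the integer capacities $Ku(\theta)$ and divide its walk by $K$. The result projects to a run for $u(\theta)$. Let $X(K,\theta)$ be the set of iterates of this run.

The divided walk is the walk of the scheme for its data divided by $K$. The data are affine in the capacities. So, if $K\to\infty$ and $\theta^K\to\theta^*$, the divided data converge to a limit that depends only on $\theta^*$. By Lemma \ref{lem:continuity}, whenever $\theta^K$ and $\bar\theta^K$ have the same limit, the sets $X(K,\theta^K)$ and $X(K,\bar\theta^K)$ converge to a common finite set along a subsequence.

By (C), the two ends of the grid have different types. For each $K$, choose neighboring grid points $\theta^K$ of type $1$ and $\bar\theta^K$ of type $2$. Pass to a subsequence on which both converge to some $\theta^*$.

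Suppose that $\theta_1^*,\theta_2^*>0$. By (A) for type $1$, the common limit set contains a point with $(\xi_1,\xi_2)=(\theta_1^*,0)$. By (A) for type $2$, all of its points have $\xi_1=0$ or $\xi_2\ge\theta_2^*$. This is a contradiction.

So $\theta_i^*=0$ for some $i$, and $\theta^*$ lies on every grid. Compare the chosen sequence of type $i$ with the constant sequence $\theta^*$. By (B), all points of the common limit set have $\zeta_i=0$. By (C), one of them has $\zeta_i=1$. This is again a contradiction.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}
Steepest descent replicates the Preflow-Push Algorithm over the pseudoflow polyhedron with $O(n^2)$ changes of the objective function, and no pivot rule achieves a smaller order. Over an extension of polynomial size, a fixed objective function suffices for this and every other deterministic polynomial-time algorithm with integer iterates. For Preflow-Push, such an extension cannot be independent of the size of the capacities.

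These results concern replication and do not improve running times. In particular, the extension in Theorem \ref{thm:universal} simulates the algorithm, and its objective function is not that of the flow problem. It would be interesting to find an extension for the PFP that retains more network structure, such as a generalized flow polyhedron. We also leave open whether steepest descent over (\ref{pseudo}) can replicate other selection rules, such as first-in first-out, with $O(n^2)$ objective functions.

\end{document}
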